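\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Efficient estimation in doubly-nonparametric generalized additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly-nonparametric generalized additive model leaves both the mean curves and the exponential family of the response unspecified. Its existing limit theorem takes the curves to be splines with fixed knots. Here they are arbitrary H\"older functions of smoothness $s$. For $s>1/2$, the global maximizer of the penalized empirical likelihood estimates the curves at the minimax rate, and estimates the response distribution as efficiently as if the curves were known. The two estimators are asymptotically normal and independent. A second-order adjustment of the likelihood extends these conclusions to $s>1/4$, with no smoothness assumed of the response distribution or the covariate density. For $s\le 1/4$, uniformly efficient estimation is shown to be impossible.
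\end{abstract}

\section{Introduction}

Generalized additive models (GAMs; Hastie and Tibshirani, 1990) express a transformed conditional mean as a sum of unknown univariate functions. When the exponential family of the response is known, splines estimate these functions at the one-dimensional minimax rate (Stone, 1986), and penalized versions are asymptotically normal (Yoshida and Naito, 2012). Huang and Zhang (2016) removed the need to choose a family. Following Rathouz and Gao (2009) and Huang (2014), they wrote the conditional distributions as exponential tilts of an unknown reference distribution $F$, and estimated $F$ together with the curves by penalized empirical likelihood.

Their main result, Proposition 1, states that some local maximizer is consistent, and that the spline coefficients and $\hat F$ are jointly asymptotically normal and independent. It assumes that the true curves are splines in a fixed finite-dimensional space, so the theory is nonparametric in $F$ only. For general curves the dimension must grow and the mean is no longer estimable at the root-$n$ rate. It is then unclear whether root-$n$ inference on $F$ survives.

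Other work does not appear to settle this question. The efficiency theory for tilt models in Luo and Tsai (2012), Huang (2014) and Lee et al.\ (2022) concerns parametric predictors. Lang et al.\ (2026) allow a nonparametric tilt and an unspecified baseline, and obtain error bounds for conditional distributions at nonparametric rates. Zhang et al.\ (2026) correct the bias of a scalar dispersion parameter in partially linear models from a known family, assuming two derivatives and $o(n^{1/2})$ knots.

This paper determines when the conclusion of Huang and Zhang holds for curves of H\"older smoothness $s$. Their estimator, taken as a global maximizer, retains it for $s>1/2$. An adjusted empirical likelihood retains it for $s>1/4$. In both cases $\hat F$ attains the efficiency bound for known curves, while the curves are estimated to first order as if $F$ were known. No estimator of $F$ is uniformly efficient when $s\le1/4$, and none is uniformly root-$n$ consistent when $s<1/4$.

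Several ingredients have precedents. The exponent $1/4$, and the use of a quadratic correction to reach it, come from the estimation of integral functionals (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; Robins et al., 2008). The same exponent governs the estimation of a constant variance, including in additive models (Shen et al., 2020). The adjustment below uses the variance estimator of Hartley et al.\ (1969), which Cattaneo et al.\ (2018) applied to regressions with many covariates; Kline et al.\ (2020) use related quadratic forms with zero diagonal. The pilot estimator follows the two-stage idea of Horowitz and Mammen (2004). The lower bound matches the law of a single observation under two hypotheses, as in Shen et al.\ (2020) and Aronow and Lopatto (2026). The present setting differs in that a whole distribution is the target, it enters the likelihood through an implicitly defined tilt, and the bias to be removed is not an additive function of the covariates.

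\section{Model and method}

\subsection{Doubly-nonparametric GAMs}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times[0,1]$, with empirical mean operator $\Pn$. For a distribution $F$ on $[0,1]$, its tilt with mean $m$ is
\[
dF^m(y)=q_F(m,y)\,dF(y),\qquad q_F(m,y)=\exp\{\theta_F(m)y-b_F(m)\},
\]
and $V_F(m)$ denotes the variance of $F^m$. With a known inverse link $\mu$, the model is
\begin{equation}\label{model}
Y\mid X\sim F_0^{m_0(X)},\qquad m_0=\mu(\eta_0),\qquad \eta_0(x)=f_0+\sum_{j=1}^d f_j(x_j),\qquad \int_0^1f_j=0 .
\end{equation}
Write $\eps=Y-m_0(X)$.

Fix a compact interval $\T$ for the predictor, and put $M=\mu(\T)=[m_-,m_+]$. All tilts of $F_0$ give the same model, so $F_0$ is normalized to have mean $\bar m$, the image of the midpoint of $\T$. For $\tau>0$, let $\mathcal G(\tau)$ be the set of distributions giving mass at least $\tau$ to each of $[0,m_--\tau]$ and $[m_++\tau,1]$, and let $\F(\tau)$ contain those with mean $\bar m$. These constraints only keep the means away from the ends of the support. The distributions may be discrete, continuous or singular.

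Let $S$ be the space of sums of univariate splines of fixed order $p\ge1$ on $K=K_n$ equal intervals. Let $P(\cdot,\cdot)$ be a positive semi-definite penalty form on $S$. The penalized empirical log-likelihood is
\begin{equation}\label{lik}
\ell(g,F)=\Pn\big[\log F\{Y\}+\log q_F\{\mu(g(X)),Y\}\big]-\tfrac12P(g,g).
\end{equation}
The \emph{joint estimator} $(\hat\eta,\hat F)$ is any global maximizer of (\ref{lik}) over $g\in S$ with values in $\T$, and $F\in\F(\tau)$ supported on the observed responses. Apart from these constraints, which are asymptotically inactive in Proposition 2, it is the estimator of Huang and Zhang (2016). At an interior point its score equation for the curves is
\begin{equation}\label{score}
\Pn\big[\{Y-\mu(g)\}\,a_{\hat F}(g)\,k\big]=P(g,k)\quad\text{for all }k\in S,\qquad a_F(t)=\frac{\mu'(t)}{V_F(\mu(t))},
\end{equation}
where functions of $x$ are evaluated at $X$.

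\subsection{An adjusted empirical likelihood}

Replacing the true mean $m$ by $\tilde m$ lowers the expected log-likelihood by about $(m-\tilde m)^2/\{2V_F(\tilde m)\}$. This loss depends on $F$ and therefore biases $\hat F$. The \emph{adjusted estimator} adds back an estimate of it. Set
\[
n_0=\lfloor n/\log n\rfloor,\quad N=n-2n_0,\quad K_1=\lceil n^{2/3}/\log^3n\rceil,\quad K_2=K_1\lceil n^{1/3}\log n\rceil .
\]
Let $S_1\subset S_2$ be the spaces of additive step functions on $K_1$ and $K_2$ equal intervals. Split the data into two pilot blocks of size $n_0$ and a main block $i=1,\dots,N$.

\emph{Step 1.} On the first block, minimize $\sum_i\{Y_i-\mu(g(X_i))\}^2$ over $g\in S_1$ with values in $\T$. Call the result $\check\eta=\check f_0+\sum_j\check f_j$, with centred components. Extend $\mu$ beyond $\T$ along its end tangents. On the second block, for each $j$ and each of the $K_1$ intervals $\Omega$, solve
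\begin{equation}\label{backfit}
\sum_{i:X_{ij}\in\Omega}\Big\{Y_i-\mu\Big(a+\sum_{1\le k\le d,\ k\ne j}\check f_k(X_{ik})\Big)\Big\}=0
\end{equation}
for $a$, and let $\tilde a_j$ be the resulting step function. The pilot is $\tilde\eta(x)=\sum_j\tilde a_j(x_j)-(d-1)\check f_0$.

\emph{Step 2.} On the main block put $\tilde m_i=\mu(\tilde\eta(X_i))$, $u_i=\mu'(\tilde\eta(X_i))$ and $Z_i=(Y_i-\tilde m_i)/u_i$. Let $\Pi$ be the $N\times N$ least squares projection for $S_2$, and $Q=\Id-\Pi$. With $\circ$ the entrywise product, define
\[
\hat v=(Q\circ Q)^{-1}\{(QZ)\circ(QZ)\},\qquad W_i=u_i^2(Z_i^2-\hat v_i).
\]
Thus $W_i$ estimates $\{m_0(X_i)-\tilde m_i\}^2$.

\emph{Step 3.} Let $\hat F$ be any global maximizer of
\begin{equation}\label{adj}
\frac1N\sum_{i=1}^N\Big[\log F\{Y_i\}+\log q_F(\tilde m_i,Y_i)+\frac{W_i}{2V_F(\tilde m_i)}\Big]
\end{equation}
over $F\in\F(\tau)$ supported on $Y_1,\dots,Y_N$.

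\emph{Step 4.} Using all the data, let $\hat\eta$ be the solution of (\ref{score}) nearest to $\tilde\eta$ in the supremum norm.

The proofs show that both estimators are defined with probability tending to one; otherwise they may be set arbitrarily. The adjusted $\hat F$ does not depend on $s$, $K$ or the penalty.

\section{Asymptotic theory}

Write $\|F-F'\|=\sup_r|F(r)-F'(r)|$. For functions of $x$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms and $\|g\|_n^2=\Pn g^2$. The approximation error and the size of the penalty are measured by
\[
\alpha_n=\min_{g\in S}\|g-\eta_0\|_\infty,\qquad \lambda_n=\sup_{g,k\in S\setminus\{0\}}\frac{|P(g,k)|}{\|g\|_\infty\|k\|_1}.
\]
For fixed $K$, $\lambda_n$ is of at most the order of the largest smoothing parameter. For difference penalties on B-spline coefficients it is at most of order $K$ times that parameter.

Assumptions A1--A3 are listed in the Appendix. They concern the model, the covariate density and the smoothness $s$, respectively, and $\M(s)$ denotes the class of laws satisfying all three. Under A3, $\alpha_n=O(K^{-\min(s,p)})$ (de Boor, 2001). Except in Proposition 2(c), the true law may vary with $n$ while the constants in the assumptions stay fixed. The stochastic order statements are therefore uniform.

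For a function $h$ of the response, let $H_h(m)=\int h\,dF_0^m$. The score operator for $F$ (Huang, 2014) can be written as
\[
Ah(x,y)=h(y)-H_h(m_0(x))-\{y-m_0(x)\}H_h'(m_0(x)).
\]
Let $\mathcal H$ be the orthogonal complement of the affine functions in $L^2(F_0)$, and put $\I(h,k)=E(Ah\,Ak)$. Lemma 4 shows that for each $r$ there is a unique $h_r\in\mathcal H$ with $\I(h_r,k)=\int_{[0,r]}k\,dF_0$ for all $k\in\mathcal H$. It also shows that $\psi_r=Ah_r$ is the efficient influence function for $F_0(r)$, whether or not $\eta_0$ is known.

Finally, put $\omega=\mu'(\eta_0)^2/V_{F_0}(m_0)$. Let $U_n\in S$ be the least squares fit to the errors $\eps_i/\mu'(\eta_0(X_i))$ with weights $\omega(X_i)$. It is the leading error term of a classical GAM with the correct family.

\begin{pro}[Consistency of the global maximizer]
Under A1, if $\zeta_n^2=K/n+\alpha_n^2+\lambda_n\to0$, the joint estimator satisfies $\|\hat\eta-\eta_0\|_n=O_p(\zeta_n)$ and $\|\hat F-F_0\|=O_p(n^{-1/2}+\zeta_n^2)$.
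\end{pro}

\begin{pro}[Efficiency and joint asymptotic normality]
Let A1--A2 hold and $\lambda_n=o(n^{-1/2})$. Suppose that either
\begin{itemize}
\item[(J)] $(\hat\eta,\hat F)$ is the joint estimator, $K=o(n^{1/2})$ and $\alpha_n=o(n^{-1/4})$; or
\item[(A)] $(\hat\eta,\hat F)$ is the adjusted estimator, A3 holds with $s>1/4$, $\alpha_n\to0$, and $K\le n^{1-\gamma}$ for some $\gamma>0$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(a)] The distribution estimator is efficient:
\begin{equation}\label{eff}
\sup_r|\hat F(r)-F_0(r)-\Pn\psi_r|=o_p(n^{-1/2}).
\end{equation}
\item[(b)] $\|\hat\eta-\eta_0-U_n\|_\infty=O_p(\alpha_n+\lambda_n+K\log n/n)$. In particular,
\[
\|\hat\eta-\eta_0\|_2=O_p\big(\sqrt{K/n}+\alpha_n\big),\qquad \|\hat\eta-\eta_0\|_\infty=O_p\big(\sqrt{K\log n/n}+\alpha_n\big).
\]
\item[(c)] Fix the true law. Let $L_n$ be linear functionals with $|L_ng|\le C\|g\|_\infty$, and put $\sigma_n^2=n^{-1}\sup_{g\in S}(L_ng)^2/E(\omega g^2)$. If $\alpha_n+\lambda_n+K\log n/n=o(\sigma_n)$, then
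\[
\begin{pmatrix}\sigma_n^{-1}L_n(\hat\eta-\eta_0)\\ \sqrt n(\hat F-F_0)\end{pmatrix}\longrightarrow\begin{pmatrix}G_\eta\\ G_F\end{pmatrix}
\]
in distribution in $\mathbb R\times l^\infty[0,1]$. Here $G_\eta$ is standard normal, $G_F$ is a centred Gaussian process with covariance $E(\psi_r\psi_{r'})$, and the two are independent.
\end{enumerate}
\end{pro}

Take $p\ge s$. The choice $K\asymp n^{1/(2s+1)}$ gives the minimax $L^2$ rate $n^{-s/(2s+1)}$, and $K\asymp(n/\log n)^{1/(2s+1)}$ gives the minimax uniform rate (Stone, 1982, 1985). Both choices satisfy (J) when $s>1/2$, and (A) when $s>1/4$. So efficiency of $\hat F$ requires no undersmoothing of $\hat\eta$.

If $K\to\infty$ and $L_n$ evaluates the predictor or one component at a point, then $\sigma_n^2\asymp K/n$. The upper bound follows from Lemma 3(a) and the lower bound from taking $g$ to be a single B-spline. The condition in (c) is then the usual $\alpha_n=o(\sqrt{K/n})$.

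If instead $K$ is fixed and $\eta_0\in S$, taking $L_n$ to be linear combinations of the identifiable coefficients recovers the limit of Huang and Zhang (2016) under A2, with the same condition on the penalty.

\begin{pro}[Sharpness]
Suppose $\F(3\tau)$ contains a distribution with at least three support points.
\begin{enumerate}
\item[(a)] If $0<s<1/4$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\M(s)}\Pr\big\{\|\tilde F-F_0\|\ge cn^{-4s/(4s+1)}\big\}\ge1/4,
\]
where the infimum is over all estimators.
\item[(b)] An estimator satisfying (\ref{eff}) uniformly over $\M(s)$ exists if and only if $s>1/4$.
\item[(c)] Let $d=p=1$ and $P=0$. For no deterministic sequence $K\le n^{1-\gamma}$, $\gamma>0$, does the joint estimator satisfy (\ref{eff}) uniformly over $\M(1/2)$.
\end{enumerate}
\end{pro}

Part (c) shows that the adjustment is needed even in the simplest case. Its proof exhibits an overfitting bias of order $K/n$ and an approximation bias of order $\alpha_n^2$, and no choice of $K$ removes both.

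\section{Discussion}

Above smoothness $1/4$, estimating the curves and estimating the response distribution are, to first order, separate problems. This supports the use of $\hat F$ as a diagnostic for a classical GAM when the curves are not splines.

The results have some limits. The response is bounded, as in Huang and Zhang (2016), and $\T$ and $\tau$ are treated as given. The lower bound is a minimax statement built on nearly constant means, and no matching upper bound is proved for $s<1/4$. The block sizes and knot numbers in Section 2.2 were chosen for the asymptotic argument, and their finite-sample behaviour has not been studied.

\section*{Appendix}

The constants $\tau$, $C_0\ge1$ and $R>0$ are fixed, and $2\tau$ is less than the length of $\T$.
\begin{enumerate}
\item[A1.] Model (\ref{model}) holds with $F_0\in\F(2\tau)$. The values of $\eta_0$ lie in $\T$, at distance at least $\tau$ from its endpoints. Also $\mu\in C^3(\T)$, $\mu'>0$ and $M\subset(0,1)$.
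\item[A2.] $X$ has a density on $[0,1]^d$ between $1/C_0$ and $C_0$.
\item[A3.] Each $f_j$ has H\"older norm of order $s$ at most $R$.
\end{enumerate}
Below, $c$ and $C$ are positive constants that depend only on the fixed quantities, and ``w.h.p.'' means with probability tending to one. Outer probability is used where needed. The function $\eta^*\in S$ attains $\alpha_n$, and $\|h\|_{BV}$ is the supremum norm plus the total variation.

\subsection*{Preliminaries}

\begin{lem}
Fix $\tau'>0$ and an integer $k$, and let $F,F'\in\mathcal G(\tau')$. On $M$, the functions $\theta_F$ and $b_F$ are well defined with $C^k$ norms at most $C$, and $V_F\ge c$. With $H_{F,h}(m)=\int h\,dF^m$, we have $\|H_{F,h}\|_{C^k}\le C\|h\|_{L^2(F)}$ and
\[
\|\theta_F-\theta_{F'}\|_{C^k}+\|b_F-b_{F'}\|_{C^k}\le C\|F-F'\|,\qquad \|H_{F,h}-H_{F',h}\|_{C^k}\le C\|h\|_{BV}\|F-F'\|.
\]
\end{lem}
\begin{proof}
For $\theta\ge0$ and $m\in M$, $\int(y-m)e^{\theta(y-m)}dF\ge\tau'^2e^{\theta\tau'}-1$, and there is a symmetric bound for $\theta\le0$. Hence $\theta_F(m)$ exists and is bounded. Let $\mathcal K_F(\theta)=\log\int e^{\theta y}dF$. For bounded $\theta$ the tilted densities lie between positive constants, so $\mathcal K_F''\ge c$. Since $|\int u\,d(F-F')|\le\|u\|_{BV}\|F-F'\|$, every $\theta$-derivative of $\int he^{\theta y}dF$ is Lipschitz in $F$. As $\theta_F$ inverts $\mathcal K_F'$, it is Lipschitz in $F$. The remaining bounds follow from $\theta_F'=1/\mathcal K_F''(\theta_F)=1/V_F$, $b_F=\mathcal K_F(\theta_F)$ and the chain rule.
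\end{proof}

\begin{lem}
Let $\mathcal N$ be a random continuous seminorm on $C^3(M)$ with $E\mathcal N(\phi)\le a\|\phi\|_{C^3}$ for each $\phi$. Then $E\sup\{\mathcal N(\phi):\|\phi\|_{C^5}\le1\}\le Ca$.
\end{lem}
\begin{proof}
Extend $\phi$ to a $2$-periodic function of comparable $C^5$ norm. Its Fourier coefficients are $O((1+|k|)^{-5})$, and the $k$th trigonometric function has $C^3$ norm $O((1+|k|)^3)$. Apply the triangle inequality and sum over $k$.
\end{proof}

For a linear functional $\Lambda$, put $\|\Lambda\|_*=\sup\{|\Lambda\phi|:\|\phi\|_{C^5(M)}\le1\}$. Define
\[
\Lambda_0\phi=E\phi(m_0(X)),\qquad \Lambda_n^0\phi=\Pn\{\phi(m_0)+\eps\phi'(m_0)\}.
\]
Lemma 2 gives $\|\Lambda_n^0-\Lambda_0\|_*=O_p(n^{-1/2})$. The function $c_F(m)=\sup_\theta\{\theta m-\mathcal K_F(\theta)\}$ satisfies
\begin{equation}\label{conj}
c_F'=\theta_F,\qquad c_F''=1/V_F,\qquad \log q_F(m,y)=c_F(m)+(y-m)c_F'(m).
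\end{equation}

For the next lemma, let $\omega$ be any weight between positive constants, and give $S$ the inner product $\langle g,k\rangle=E(\omega gk)$. Let $\kappa_x\in S$ satisfy $\langle\kappa_x,g\rangle=g(x)$. For weights $v_1,\dots,v_n$, define the self-adjoint operator $(T_vg)(x)=\Pn(vg\kappa_x)$ on $S$.

\begin{lem}
Assume A2 and $K\log n/n\to0$.
\begin{enumerate}
\item[(a)] For $g\in S$, $\|g\|_\infty\le C\sqrt K\|g\|_2$, and $\|g\|_\infty$ is at most $C$ times the maximum of $|g|$ over a fixed set of $(pK)^d$ points. Also $\|\kappa_x\|_\infty\le CK$ and $\|\kappa_x\|_1\le C$.
\item[(b)] If $v=v(X,Y)$ is bounded and $E(v\mid X)=\omega$, then $\|T_v-\Id\|_{2\to2}=O_p(\sqrt{K\log n/n})$.
\item[(c)] W.h.p., $\sup_x\Pn|\kappa_x|\le C$. If $K\le n^{1-\gamma}$ and $v$ is as in (b), then w.h.p.\ $\|T_v^{-1}\|_{\infty\to\infty}\le C$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The components of $g=g_0+\sum_j g_j$ are obtained by integrating out coordinates, so their $L^1$, $L^2$ and supremum norms are at most twice those of $g$. The first two claims follow from the equivalence of norms for polynomials on each knot interval. They give $\langle\kappa_x,\kappa_x\rangle\le CK$ and $\|\kappa_x\|_\infty\le CK$.

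For the $L^1$ bound we use a backfitting argument, as in Mammen et al.\ (1999). Let $g(x)=\langle u,\kappa_x\rangle$ be the projection of a function with $|u|\le1$. Then $\|g_k\|_1\le C$ for all $k$. The function $g_0+g_j$ is a weighted univariate spline projection of the $\omega$-weighted conditional mean of $u-\sum_{k\ne j}g_k$ given $X_j$. By A2 this conditional mean is bounded by $C$. Projection onto univariate splines with equally spaced knots, under a weight between positive constants, is bounded in the supremum norm uniformly in $K$ (J.~Z.~Huang, 2003). So $\|g\|_\infty\le C$. Taking $u=\mathrm{sign}\,\kappa_x$ gives $\|\kappa_x\|_1\le C$.

(b) $T_v$ is an average of independent operators $v\,\kappa_X\otimes\kappa_X$ with mean $\Id$. Their norms and second moments are at most $CK$. Apply the matrix Bernstein inequality (Tropp, 2012).

(c) W.h.p.\ each knot interval in each coordinate contains at most $Cn/K$ observations. Then $\Pn|g_j|\le C\|g_j\|_1$ for all splines, so $\Pn|\kappa_x|\le C\|\kappa_x\|_1\le C$. Hence $\|T_v\|_{\infty\to\infty}\le C\max_i|v_i|$ for all weights. With (a) and (b), w.h.p.
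\[
\|(\Id-T_v)^k\|_{\infty\to\infty}\le\min\{C^k,\ C\sqrt n\,n^{-k\gamma/3}\}\quad\text{for all }k\ge1.
\]
Sum the Neumann series, using the first bound for $k\le3/\gamma$ and the second thereafter.
\end{proof}

\subsection*{The distribution estimator}

Write $q=q_{F_0}$ and $w(y)=Eq(m_0(X),y)$, so that $Y$ has law $w\,dF_0$. By Lemma 1, $w$ is bounded below and has bounded derivative. Let $k_r$ be $1\{y\le r\}$ minus its $L^2(F_0)$ projection on affine functions.

\begin{lem}
Under A1, $h_r$ exists, is unique, and has a version with $\|h_r\|_{BV}\le C$ and
\begin{equation}\label{inv}
E\{q(m_0(X),y)\,Ah_r(X,y)\}=k_r(y)\qquad\text{for every }y\in[0,1].
\end{equation}
The function $\psi_r$ is the efficient influence function for $F_0(r)$. The class $\{\psi_r\}$ is Donsker, and $\sup_r|\Pn\psi_r|=O_p(n^{-1/2})$.
\end{lem}
\begin{proof}
Since $H_h'(m)=\int h(y)(y-m)\,dF_0^m/V_{F_0}(m)$, the function $Ah(x,\cdot)$ is the residual of $h$ after projection on affine functions in $L^2(F_0^{m_0(x)})$. As $c\le q\le C$, it follows that $\I(h,h)\asymp\int h^2dF_0$ on $\mathcal H$. The Riesz theorem gives a unique $h_r$, with bounded $L^2(F_0)$ norm.

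The equation $\I(h_r,k)=\int k_rk\,dF_0$ also holds for affine $k$, as both sides vanish. Since $\I(h_r,k)=E\{Ah_r\,k(Y)\}$, equation (\ref{inv}) holds $F_0$-almost everywhere. It reads
\[
w(y)h_r(y)=k_r(y)+E\big[q(m_0,y)\{H_{h_r}(m_0)+(y-m_0)H_{h_r}'(m_0)\}\big].
\]
Use this formula to define $h_r$ everywhere. The last term is smooth in $y$ with bounded derivative, so $\|h_r\|_{BV}\le C$.

For bounded $k\in\mathcal H$, the path $(1+tk)\,dF_0$ preserves the mean and has score $Ak$. Along it, $F_0(r)$ has derivative $\I(h_r,k)=E(\psi_r\,Ak)$. The function $\psi_r$ lies in the closure of these scores. It is orthogonal to the scores for $\eta_0$ and the design, which have the form $a(X)\eps+b(X)$. So it is the efficient influence function in both models (van der Vaart, 1998, Chapter 25).

Bounded sets in $BV$ are Donsker, and this property is preserved by sums and by multiplication by a bounded function (van der Vaart and Wellner, 1996, Section 2.10). Finally,
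\[
\Pn\psi_r=\{\Pn h_r(Y)-Eh_r(Y)\}-(\Lambda_n^0-\Lambda_0)H_{h_r}.
\]
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and Lemma 2 give the last claim, uniformly in the true law.
\end{proof}

By (\ref{conj}), both (\ref{lik}) and (\ref{adj}) are, as functions of $F$, of the form treated next.

\begin{lem}
Assume A1. Let $\Lambda_n\phi$ be a random finite linear combination of values of $\phi,\phi',\phi''$, with $\Lambda_n1=1$ and $\Lambda_n\phi=\Pn Y$ for $\phi(m)=m$. Suppose $\rho_n=\|\Lambda_n-\Lambda_n^0\|_*=o_p(1)$. Let $\hat F$ maximize
\[
\ell^\Lambda(F)=\Pn\log F\{Y\}+\Lambda_nc_F
\]
over $F\in\F(\tau)$ supported on the sample. Then $\|\hat F-F_0\|=O_p(n^{-1/2}+\rho_n)$ and
\begin{equation}\label{master}
\sup_r\big|\hat F(r)-F_0(r)-\Pn\psi_r+(\Lambda_n-\Lambda_n^0)H_{h_r}\big|=O_p(n^{-1}+\rho_n^2).
\end{equation}
\end{lem}
\begin{proof}
\emph{Consistency.} Let $G_n$ be the empirical distribution of the responses. Normalize $dG_n/w$ and tilt it to mean $\bar m$, and call the result $F_*$. By the DKW inequality and Lemma 1, $\|F_*-F_0\|=O_p(n^{-1/2})$, and $w\,dF_*/dG_n=1+O_p(n^{-1/2})$ uniformly on the sample. Hence $F_*$ is feasible w.h.p., and a maximizer exists by compactness. The mixture $G_*=E_XF_*^{m_0(X)}$ also satisfies $dG_*/dG_n=1+O_p(n^{-1/2})$ uniformly.

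The maximizer charges every observation, so $g=\log(dF_*/d\hat F)$ is finite on the sample. The averaged Kullback--Leibler divergence is
\[
D:=E_X\,\mathrm{KL}\big(F_*^{m_0(X)}\,\big\|\,\hat F^{m_0(X)}\big)=\int g\,dG_*+\Lambda_0(c_{F_*}-c_{\hat F}).
\]
The negative part of $g$ satisfies $\int g_-\,dG_*\le C\int e^{-g}dF_*=C$. Thus $\int|g|\,dG_*\le D+C$, and
\[
0\ge\ell^\Lambda(F_*)-\ell^\Lambda(\hat F)=D+\int g\,d(G_n-G_*)+(\Lambda_n-\Lambda_0)(c_{F_*}-c_{\hat F})\ge D-o_p(1)(D+1).
\]
So $D=o_p(1)$. By Pinsker's inequality, $\|F_*^m-\hat F^m\|\le\sqrt{D}$ for some $m\in M$. Both tilts lie in $\mathcal G(c)$, and tilting them back to $\bar m$ with Lemma 1 gives $\Delta:=\|\hat F-F_0\|=o_p(1)$. In particular, w.h.p.\ $\hat F$ satisfies the inequalities defining $\F(\tau)$ strictly.

\emph{Score equation.} Tilting $F$ by $e^{ay-\mathcal K_F(a)}$ adds $aY-\mathcal K_F(a)$ to $\log F\{Y\}$ and subtracts $am-\mathcal K_F(a)$ from $c_F(m)$. So $\ell^\Lambda$ is invariant under tilting, and the constraint on the mean can be ignored. Let $\hat H_h=H_{\hat F,h}$, and consider the path $dF_t\propto e^{th}d\hat F$ for bounded $h$. At $t=0$, the derivative of $\log F_t\{Y\}$ is $h(Y)-\int h\,d\hat F$, and that of $c_{F_t}(m)$ is $\int h\,d\hat F-\hat H_h(m)$. Hence $\Pn h(Y)=\Lambda_n\hat H_h$. Subtracting $\Lambda_n^0H_h$ gives
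\begin{equation}\label{dec}
\Pn Ah=\Lambda_0(\hat H_h-H_h)+(\Lambda_n-\Lambda_0)(\hat H_h-H_h)+(\Lambda_n-\Lambda_n^0)H_h .
\end{equation}

\emph{Linearization.} Take $h=h_r$. By Lemma 1, the middle term of (\ref{dec}) is $O_p\{(n^{-1/2}+\rho_n)\Delta\}$, uniformly in $r$. Fix $x$, put $m=m_0(x)$, and write $\hat q=q_{\hat F}$. Because $\hat F^m$ has mean $m$ and $\int Ah\,q\,dF_0=0$,
\[
\hat H_h(m)-H_h(m)=\int Ah\,\hat q\,d\hat F=\int Ah\,q\,d(\hat F-F_0)+\int Ah\,(\hat q-q)\,d(\hat F-F_0)+\int Ah\,\Big(\frac{\hat q}{q}-1\Big)dF_0^m .
\]
The second integral is $O(\Delta^2)$, since its integrand has $BV$ norm $O(\Delta)$. The third is $O(\Delta^2)$, since $\hat q/q$ is affine in $y$ up to $O(\Delta^2)$ and $Ah$ is orthogonal to affine functions. Average over $x$ and use (\ref{inv}). As $\hat F$ and $F_0$ have the same mean,
\[
\Lambda_0(\hat H_{h_r}-H_{h_r})=\int k_r\,d(\hat F-F_0)+O(\Delta^2)=\hat F(r)-F_0(r)+O(\Delta^2).
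\]
Now (\ref{dec}) and Lemma 4 give $\Delta\le O_p(n^{-1/2}+\rho_n)+o_p(1)\Delta$. This proves the rate, and substituting it back proves (\ref{master}).
\end{proof}

\begin{lem}
Assume A1 and $\zeta_n\to0$. Let $\hat\phi$ be a possibly random function with $\|\hat\phi\|_{C^5}\le C$ and $\hat\phi''\ge c$. Let $\hat\eta$ maximize
\[
\Pn\big[\hat\phi(\mu(g))+\{Y-\mu(g)\}\hat\phi'(\mu(g))\big]-\tfrac12P(g,g)
\]
over $g\in S$ with values in $\T$. Put $\hat m=\mu(\hat\eta)$ and $\Lambda_n\phi=\Pn\{\phi(\hat m)+(Y-\hat m)\phi'(\hat m)\}$. Then $\|\hat\eta-\eta_0\|_n=O_p(\zeta_n)$ and $\|\Lambda_n-\Lambda_n^0\|_*=O_p(\zeta_n^2)$.
\end{lem}
\begin{proof}
Let $m^*=\mu(\eta^*)$. Let $\mathcal Z(t)$ be the supremum of $|\Pn\eps\{\phi'(\mu(g))-\phi'(m^*)\}|$ over $\|\phi\|_{C^5}\le1$ and feasible $g$ with $\|g-\eta^*\|_n\le t$. Fix $\phi$ and condition on the covariates. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum over $g$ by $C\|\phi\|_{C^2}$ times the Rademacher average of an empirical ball of radius $t$ in $S$. That average is at most $t\sqrt{\dim S/n}$. So Lemma 2 gives $E\mathcal Z(t)\le Ct\zeta_n$.

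For any $u\in M$,
\begin{equation}\label{breg}
\phi(u)+(Y-u)\phi'(u)-\phi(m_0)-\eps\phi'(m_0)=\eps\{\phi'(u)-\phi'(m_0)\}-\tfrac12\phi''(u^\dagger)(u-m_0)^2
\end{equation}
for some $u^\dagger$ between $u$ and $m_0$. Compare the criterion at $\hat\eta$ and $\eta^*$, noting that $P(\eta^*,\eta^*)\le C\lambda_n$. With $t=\|\hat\eta-\eta^*\|_n$, this gives $t^2\le C\zeta_n^2+C\mathcal Z(t)$. By Markov's inequality, for large $k$ the event $2^k\zeta_n<t\le2^{k+1}\zeta_n$ has probability at most $C2^{-k}$. Hence $t=O_p(\zeta_n)$.

Finally, average (\ref{breg}) with $u=\hat m$. The quadratic term and $\mathcal Z(t)$ are $O_p(\zeta_n^2)$. By Lemma 2, the remaining term $\Pn\eps\{\phi'(m^*)-\phi'(m_0)\}$ is uniformly $O_p(\alpha_nn^{-1/2})=O_p(\zeta_n^2)$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
A maximizer exists w.h.p.\ by compactness, since $(\eta^*,F_*)$ is feasible. Apply Lemma 6 with $\hat\phi=c_{\hat F}$, and then Lemma 5 with the resulting $\Lambda_n$.
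\end{proof}

\begin{lem}
Assume A1--A3 with $s>1/4$. Then $\delta:=\|\tilde\eta-\eta_0\|_\infty=o_p(n^{-1/6})$, and the functional
\[
\Lambda_N\phi=\frac1N\sum_{i=1}^N\big\{\phi(\tilde m_i)+(Y_i-\tilde m_i)\phi'(\tilde m_i)+\tfrac12W_i\phi''(\tilde m_i)\big\}
\]
satisfies $\|\Lambda_N-\Lambda_N^0\|_*=o_p(n^{-1/2})$, where $\Lambda_N^0$ is computed on the main block.
\end{lem}
\begin{proof}
We may assume $s\le1$.

\emph{The pilot.} Lemma 6 with $\hat\phi(m)=m^2/2$, together with Lemma 3(b), gives $\|\check\eta-\eta_0\|_2=O_p(\sqrt{K_1/n_0}+K_1^{-s})$. The same bound holds for each component. W.h.p.\ each interval $\Omega$ contains $n_\Omega\ge cn_0/K_1$ points of the second block. The left side of (\ref{backfit}) has slope at most $-cn_\Omega$ in $a$. Evaluating it at $a=f_0+f_j(t)$, for $t\in\Omega$, gives
\[
|\tilde a_j(t)-f_0-f_j(t)|\le CK_1^{-s}+\frac C{n_\Omega}\Big|\sum_{X_{ij}\in\Omega}\eps_i\Big|+\frac C{n_\Omega}\sum_{X_{ij}\in\Omega}\sum_{k\ne j}|\check f_k-f_k|(X_{ik}).
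\]
Condition on the first block and on which observations fall in $\Omega$. The summands are independent and bounded. By A2, the last average has mean at most $C\|\check\eta-\eta_0\|_2$. Hoeffding's inequality and a union bound give
\[
\delta=O_p\big(\sqrt{K_1\log n/n_0}+K_1^{-s}\big)=o_p(n^{-1/6}).
\]

\emph{The projection.} Parts (a) and (b) of Lemma 3, applied to $S_2$, give $\max_i\Pi_{ii}\le CK_2/N\le1/4$ w.h.p. Row $i$ of $Q\circ Q$ has diagonal entry $(1-\Pi_{ii})^2$ and off-diagonal sum $\Pi_{ii}(1-\Pi_{ii})$. Their difference is at least $3/8$, so $\|(Q\circ Q)^{-1}\|_{\infty\to\infty}\le8/3$. Condition on the pilot and all covariates, on the event that this holds and $\delta\le\min(\tau,1)$.

Fix $\phi$ with $\|\phi\|_{C^3}\le1$. Put $a_i=\phi''(\tilde m_i)u_i^2/2$ and $l=(Q\circ Q)^{-1}a$, so that $\max_i|l_i|\le C$. Then
\[
\tfrac12\sum_iW_i\phi''(\tilde m_i)=Z^TBZ,\qquad B=\mathrm{diag}(a)-Q\,\mathrm{diag}(l)\,Q .
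\]
By the choice of $l$, the matrix $B$ has zero diagonal. It is therefore the off-diagonal part of $\Pi\,\mathrm{diag}(l)+\mathrm{diag}(l)\,\Pi-\Pi\,\mathrm{diag}(l)\,\Pi$. Its Frobenius norm is thus at most $C\sqrt{K_2}$, and its operator norm is at most $C$.

Write $Z=z+\xi$, where $z_i=\{m_0(X_i)-\tilde m_i\}/u_i$ and $\xi_i=\eps_i/u_i$. Then
\[
Z^TBZ=\sum_ia_iz_i^2-(Qz)^T\mathrm{diag}(l)(Qz)+2z^TB\xi+\xi^TB\xi .
\]
The last two terms have mean zero, and their standard deviations are at most $C\delta\sqrt N$ and $C\sqrt{K_2}$. Moreover $z_i=(\eta_0-\tilde\eta)(X_i)+O(\delta^2)$, where $\tilde\eta\in S_2$ and $\eta_0$ is within $CK_2^{-s}$ of $S_2$. So $|Qz|^2\le CN(K_2^{-2s}+\delta^4)$.

\emph{Conclusion.} With $m_i=m_0(X_i)$, Taylor's theorem gives
\[
\phi(\tilde m_i)+(Y_i-\tilde m_i)\phi'(\tilde m_i)+a_iz_i^2=\phi(m_i)+\eps_i\phi'(m_i)+\eps_i\{\phi'(\tilde m_i)-\phi'(m_i)\}+O(\delta^3).
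\]
The conditional expectation of $|(\Lambda_N-\Lambda_N^0)\phi|$ is therefore at most
\[
C\big(\delta^3+\delta N^{-1/2}+K_2^{-2s}+\sqrt{K_2}/N\big).
\]
This is $o_p(n^{-1/2})$, because $K_2\asymp n/\log^2n$ and $s>1/4$. Lemma 2 completes the proof.
\end{proof}

\subsection*{The mean curves}

\begin{lem}
Assume A1--A2, $K\le n^{1-\gamma}$ and $\alpha_n+\lambda_n\to0$. Let $\hat F\in\F(\tau)$ be any estimator with $\Delta=\|\hat F-F_0\|=O_p(n^{-1/2})$. There is $t_0>0$ such that w.h.p.\ (\ref{score}) has exactly one solution $\hat\eta$ with $\|\hat\eta-\eta^*\|_\infty\le t_0$. It satisfies
\[
\|\hat\eta-\eta_0-U_n\|_\infty=O_p(\alpha_n+\lambda_n+K\log n/n).
\]
Also $\|U_n\|_2=O_p(\sqrt{K/n})$ and $\|U_n\|_\infty=O_p(\sqrt{K\log n/n})$.
\end{lem}
\begin{proof}
Use Lemma 3 with the weight $\omega$ of Section 3. Write $a=a_{F_0}(\eta_0)$ and $a'=a_{F_0}'(\eta_0)$. Equation (\ref{score}) says that $\Psi(g)=0$, where $\Psi(g)\in S$ is
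\[
\Psi(g)(x)=\Pn[\{Y-\mu(g)\}a_{\hat F}(g)\kappa_x]-P(g,\kappa_x).
\]
Put $U^0(x)=\Pn(\eps a\kappa_x)$, so that $U_n=T_\omega^{-1}U^0$. A variance calculation gives $\|U^0\|_2=O_p(\sqrt{K/n})$. Bernstein's inequality on the point set of Lemma 3(a) gives $\|U^0\|_\infty=O_p(\sqrt{K\log n/n})$. The bounds on $U_n$ follow from Lemma 3.

\emph{The score at $\eta^*$.} The penalty contributes $O(\lambda_n)$ to $\Psi(\eta^*)$, and replacing $\eta^*$ by $\eta_0$ costs $O_p(\alpha_n)$. Replacing $\hat F$ by $F_0$ then costs $\Pn\{\eps\mu'(\eta_0)\phi(m_0)\kappa_x\}$, where $\phi=1/V_{\hat F}-1/V_{F_0}$ has $C^5$ norm at most $C\Delta$. For fixed $\phi$, this element of $S$ has expected $L^2$ norm at most $C\sqrt{K/n}\|\phi\|_\infty$, and so expected supremum norm at most $CKn^{-1/2}\|\phi\|_\infty$. By Lemma 2,
\[
\|\Psi(\eta^*)-U^0\|_\infty=O_p(\alpha_n+\lambda_n+K/n).
\]

\emph{Contraction.} Let $T=T_v$ with $v=\omega-\eps a'$, and put $\Gamma(g)=g+T^{-1}\Psi(g)$. The derivative of $-\Psi$ at $g$ is $T_{v(g)}$ plus a penalty operator of $\infty\to\infty$ norm at most $C\lambda_n$. Here $\max_i|v_i(g)-v_i|\le C(\|g-\eta_0\|_\infty+\Delta)$. By Lemma 3(c), w.h.p.\ the derivative of $\Gamma$ at $g$ has $\infty\to\infty$ norm at most $C(\|g-\eta_0\|_\infty+\Delta+\lambda_n)$.

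Put $\beta_n=\sqrt{K\log n/n}+\alpha_n+\lambda_n$. Then $\|\Gamma(\eta^*)-\eta^*\|_\infty=O_p(\beta_n)$. For small fixed $t_0$, the map $\Gamma$ is thus w.h.p.\ a contraction of the ball of radius $t_0$ about $\eta^*$, with constant $1/2$. Its fixed point satisfies $\|\hat\eta-\eta^*\|_\infty=O_p(\beta_n)$ and
\[
\|\hat\eta-\eta^*-T^{-1}\Psi(\eta^*)\|_\infty=\|\Gamma(\hat\eta)-\Gamma(\eta^*)\|_\infty=O_p(\beta_n^2).
\]

\emph{Replacing $T$ by $T_\omega$.} We have $T^{-1}U^0-U_n=T^{-1}(T_\omega-T)U_n$. With $\hat\kappa_x=T_\omega^{-1}\kappa_x$,
\[
(T_\omega-T)U_n(x)=\sum_{i,k}B_{ik}\eps_i\eps_k,\qquad B_{ik}=n^{-2}a_i'a_k\,\kappa_x(X_i)\,\hat\kappa_{X_i}(X_k).
\]
The matrix $B$ depends only on the covariates. By Lemma 3, w.h.p.\ $\Pn|\kappa_x|\le C$, and $\Pn\kappa_x^2$, $\Pn\hat\kappa_x^2$ and $\hat\kappa_x(x)$ are at most $CK$, for all $x$. So $\sum_i|B_{ii}|$ and the Frobenius norm $\|B\|_F$ are at most $CK/n$. For independent, centred, bounded errors, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives
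\[
\Pr\{|\eps^TB\eps-E\eps^TB\eps|>t\|B\|_F\}\le2e^{-ct},\qquad t\ge1.
\]
Apply this conditionally, with $t=C\log n$, on the point set of Lemma 3(a). It gives $\|(T_\omega-T)U_n\|_\infty=O_p(K\log n/n)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition 2]
(a) Under (J), Lemmas 5 and 6 apply with $\rho_n=O_p(\zeta_n^2)=o_p(n^{-1/2})$. Under (A), the criterion (\ref{adj}) is $\ell^\Lambda$ for the functional $\Lambda_N$, by (\ref{conj}). Lemmas 5 and 7 give (\ref{eff}) with the average taken over the main block. By Lemma 4, that average differs from $\Pn\psi_r$ by $O_p(\sqrt{n_0}/n)=o_p(n^{-1/2})$, uniformly in $r$.

(b) It suffices to identify $\hat\eta$ with the solution in Lemma 8. Under (J), Proposition 1 and Lemma 3 give $\|\hat\eta-\eta^*\|_\infty=O_p(\sqrt K\zeta_n)=o_p(1)$. So w.h.p.\ $\hat\eta$ is an interior maximizer, solves (\ref{score}), and lies in the ball of Lemma 8. Under (A), both $\tilde\eta$ and the solution in Lemma 8 are within $o_p(1)$ of $\eta^*$. All other solutions lie outside the ball, so Step 4 selects this one w.h.p.

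(c) Let $g_n\in S$ represent $L_n$ on $S$, so that $n\sigma_n^2=\langle g_n,g_n\rangle$. By (b),
\[
L_n(\hat\eta-\eta_0)=\Pn(\eps a\,T_\omega^{-1}g_n)+o_p(\sigma_n).
\]
Replacing $T_\omega^{-1}g_n$ by $g_n$ changes this by a term with conditional mean zero and, by Lemma 3(b), conditional variance $o_p(\sigma_n^2)$. The variable $\eps ag_n/(\sqrt n\sigma_n)$ has unit variance and is bounded by $C\sqrt K=o(\sqrt n)$. It is uncorrelated with every $\psi_r$, because $E(\eps\psi_r\mid X)=0$. The multivariate Lindeberg theorem gives the finite-dimensional limits. Part (a) and the Donsker property give tightness.
\end{proof}

\subsection*{Proof of Proposition 3}

Let $F\in\F(3\tau)$ have at least three support points, and let $X$ be uniform. The function $q''(y)=\partial_m^2q_F(m,y)|_{m=\bar m}$ is a polynomial of degree exactly two, and it is orthogonal to affine functions in $L^2(F)$. The signed measure $q''dF$ is nonzero, so we can fix $r$ with $D_r:=\int_{[0,r]}q''dF\ne0$. In particular, with $k_r$ computed under $F$, $\sigma^2:=\int k_r^2dF>0$.

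\emph{Two hypotheses.} Let $s\le1/4$. For a constant $A_0\ge1$, put $J=\lceil(A_0n)^{2/(4s+1)}\rceil$ and $\nu=c_1J^{-s}$. Let $\vartheta_0,\dots,\vartheta_J$ be independent and uniform on $[0,2\pi)$. Let $\delta_k\in[0,2\pi)$ equal $\vartheta_{k+1}-\vartheta_k$ modulo $2\pi$, and define
\[
\xi(t)=\cos\{\vartheta_k+(Jt-k)\delta_k\},\qquad k/J\le t\le(k+1)/J .
\]
This function is bounded by one and is $2\pi J$-Lipschitz. Since $\delta_k$ is independent of $\vartheta_k$, each $\xi(t)$ has the law of $\cos\vartheta_0$. Its values on one interval are independent of its values on all non-adjacent intervals.

Under the alternative, draw $\xi$ and take $F_0=F$ and $m_0(x)=\bar m+\nu\xi(x_1)$. Under the null, take $m_0\equiv\bar m$ and $F_0=\bar F:=EF^{\bar m+\nu\cos\vartheta_0}$, which has mean $\bar m$. For small $c_1$, not depending on $A_0$, and large $n$, all these laws lie in $\M(s)$. Taylor's theorem gives
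\begin{equation}\label{gap}
\bar F(r)-F(r)=\nu^2D_r/4+O(\nu^3).
\end{equation}

\emph{Their distance.} Put $R_i=(dF^{\bar m+\nu\xi(X_{i1})}/d\bar F)(Y_i)-1$. Then $|R_i|\le C\nu$ and $E_\xi R_i=0$. Under the null, $R_i$ also has mean zero given $\xi$ and the covariates. The likelihood ratio of the mixture to the null is
\[
E_\xi\prod_{i=1}^n(1+R_i)=\sum_{I\subset\{1,\dots,n\}}E_\xi\prod_{i\in I}R_i ,
\]
and its terms are orthogonal under the null.

Join two indices when their first covariates lie in the same or adjacent intervals. The term for $I$ vanishes if the graph on $I$ has an isolated vertex. Otherwise, with $k=|I|\ge2$, there is a set of $\lfloor k/2\rfloor$ vertices adjacent to all the others: enlarge the smaller colour class of a spanning forest. This event has probability at most $2^k\min\{1,3k/(2J)\}^{\lceil k/2\rceil}\le2^k\{3k/(2J)\}^{k/2}$. So the chi-squared divergence satisfies
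\[
\chi^2\le\sum_{k\ge2}\Big(\frac{en}k\Big)^k(C\nu)^{2k}\,2^k\Big(\frac{3k}{2J}\Big)^{k/2}\le\sum_{k\ge2}\Big(\frac{Cn\nu^2}{\sqrt J}\Big)^k .
\]
Since $n\nu^2/\sqrt J\le c_1^2/A_0$, the total variation distance is at most $C/A_0$ for large $A_0$.

\emph{Part (a).} Choose $A_0$ so that the distance is at most $1/2$. By the two-point argument, under some law above any estimator errs at $r$ by at least $|\bar F(r)-F(r)|/2$ with probability at least $1/4$. By (\ref{gap}), this error is of order $\nu^2\asymp n^{-4s/(4s+1)}$.

\emph{Part (b).} Proposition 2 covers $s>1/4$, and part (a) covers $s<1/4$. Let $s=1/4$ and suppose that $\tilde F$ satisfies (\ref{eff}) uniformly. Under all the laws above, the conditional distributions and the reference distribution have density $1+O(\nu)$ with respect to $F$. Hence
\[
E\psi_r^2=\sup_{k\in\mathcal H}\Big(\int_{[0,r]}k\,dF_0\Big)^2\Big/\I(k,k)\longrightarrow\sigma^2
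\]
uniformly over these laws, and $\psi_r$ is uniformly bounded. By the central limit theorem, the probability of $\{\tilde F(r)\le F(r)\}$ tends to $1/2$ under the mixture. By (\ref{gap}), under the null it tends to $\Phi\{-c_1^2D_r/(4\sigma\sqrt{A_0})\}$, where $\Phi$ is the standard normal distribution function. The two limits differ by at least $c/\sqrt{A_0}$. For large $A_0$ this exceeds $C/A_0$, a contradiction.

\emph{Part (c).} Take $F_0=F$ and $m_0(x)=\bar m+\nu\cos(2\pi Klx)$, where $l$ is a positive integer and now $0\le\nu\le Cn^{-1/4}$. Given their knot interval, the responses have mean $\bar m$ and variance $\bar V+O(\nu)$, where $\bar V=V_F(\bar m)$. The interval means converge uniformly to $\bar m$ in probability, by Hoeffding's inequality. When they lie in $M$, they maximize (\ref{lik}) for every reference distribution. So w.h.p.\ $\hat m$ consists of the interval means, and the functional in Lemma 6 is $\Lambda_n\phi=\Pn\phi(\hat m)$. Computing means and variances gives
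\[
\Pn(\hat m-\bar m)^2=\{\bar V+O(\nu)\}K/n+O_p(\sqrt K/n),\qquad \Pn(m_0-\bar m)^2=\nu^2/2+O_p(\nu^2n^{-1/2}).
\]
Expand $\Lambda_n\phi$ and $\Lambda_n^0\phi$ about $\bar m$. The constant and linear terms agree. So for deterministic $\phi$ bounded in $C^3$,
\[
(\Lambda_n-\Lambda_n^0)\phi=\tfrac12\phi''(\bar m)\{\bar VK/n-\nu^2/2\}+o_p(K/n+n^{-1/2}).
\]
As $\I(k,k)=\{1+O(\nu)\}\int k^2dF$ on $\mathcal H$, we have $h_r\to k_r$ in $L^2(F)$, and so $H_{h_r}''(\bar m)\to D_r$. Lemma 6 gives $\rho_n=O_p(K/n+n^{-1/2})$. Then (\ref{master}) yields
\[
\hat F(r)-F(r)-\Pn\psi_r=-\tfrac12D_r\{\bar VK/n-\nu^2/2\}+o_p(K/n+n^{-1/2}).
\]
With $\nu=0$, (\ref{eff}) forces $K=o(\sqrt n)$. Given this, take $l=\lceil\sqrt n/K\rceil$ and $\nu=c_2n^{-1/4}$. For small $c_2>0$ the law lies in $\M(1/2)$, and $\sqrt n$ times the last display tends to $c_2^2D_r/4\ne0$. So (\ref{eff}) fails. \qed

\section*{References}
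{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.

Birg\'e, L., Massart, P., 1995. Estimation of integral functionals of a density. Ann. Statist. 23, 11--29.

Cattaneo, M.D., Jansson, M., Newey, W.K., 2018. Inference in linear regression models with many covariates and heteroscedasticity. J. Amer. Statist. Assoc. 113, 1350--1361.

de Boor, C., 2001. A Practical Guide to Splines, revised ed. Springer.

Hartley, H.O., Rao, J.N.K., Kiefer, G., 1969. Variance estimation with one unit per stratum. J. Amer. Statist. Assoc. 64, 841--851.

Hastie, T., Tibshirani, R., 1990. Generalized Additive Models. Chapman and Hall.

Horowitz, J.L., Mammen, E., 2004. Nonparametric estimation of an additive model with a link function. Ann. Statist. 32, 2412--2443.

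Huang, A., 2014. Joint estimation of the mean and error distribution in generalized linear models. J. Amer. Statist. Assoc. 109, 186--196.

Huang, A., Zhang, N., 2016. Doubly-nonparametric generalized additive models. arXiv:1603.00921.

Huang, J.Z., 2003. Local asymptotics for polynomial spline regression. Ann. Statist. 31, 1600--1635.

Kline, P., Saggio, R., S{\o}lvsten, M., 2020. Leave-out estimation of variance components. Econometrica 88, 1859--1898.

Lang, J., Liu, Y., Qin, J., 2026. Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lee, S., Ma, Y., Ronchetti, E., 2022. Semiparametric approach to estimation of marginal and quantile effects. arXiv:2204.02170.

Luo, X., Tsai, W.Y., 2012. A proportional likelihood ratio model. Biometrika 99, 211--222.

Mammen, E., Linton, O., Nielsen, J., 1999. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann. Statist. 27, 1443--1490.

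Rathouz, P.J., Gao, L., 2009. Generalized linear models with unspecified reference distribution. Biostatistics 10, 205--218.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rudelson, M., Vershynin, R., 2013. Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, no.\ 82.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589--3618.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040--1053.

Stone, C.J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689--705.

Stone, C.J., 1986. The dimensionality reduction principle for generalized additive models. Ann. Statist. 14, 590--606.

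Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389--434.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Yoshida, T., Naito, K., 2012. Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.

Zhang, Y., Ma, Y., Cai, T., He, X., Guerrier, S., 2026. Calibrated estimation and inference for semiparametric regression models. arXiv:2605.08656.
\par}

\end{document}
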